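\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathrm E}
\newcommand{\ii}{\mathrm i}
\newcommand{\meff}{m_{\rm eff}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Reducing Arbitrary Known Gaussian Dependence to a Common Shift for Randomly Located Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor adjustment aims to make correlated test statistics behave like independent ones without disturbing their means. We study how far this aim can be met for $m$ jointly normal statistics with an arbitrary known correlation matrix $\Sigma$. We assume that the unknown means are placed in uniformly random order and that three quarters of them lie in a known bounded interval. The others are unrestricted.

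After a small fraction of the variables is set aside, the rest can be split into polylogarithmically many folds. Within each fold, a randomized adjustment returns the original means plus independent normal errors plus one common normal shift. The approximation is in total variation, jointly with the means. The error variances are nearly those of an oracle that observes every principal factor whose eigenvalue exceeds a polylogarithmic threshold. Up to logarithmic factors, the shift has variance at most $1/\meff$, where $\meff=\one^T(I+\Sigma)^{-1}\one$. For large $m$ it can be eliminated if at most $\sqrt m$ means are nonzero. We show that a shift of this order and a logarithmic loss are in general unavoidable.

As an application, we obtain a lower confidence bound for the signal proportion with finite-sample coverage for randomly located signals of any sizes. For rare signals of equal strength and every $\Sigma$, it attains the consistency region and error exponents of the best procedures for independent mixtures, at the signal strength amplified by factor removal.

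\medskip
\textit{Keywords}: Comparison of experiments, Effective sample size, Lower bound estimators, Negative controls, Phase diagram, Principal factor approximation
\end{abstract}

\section{Introduction}

Much of the theory of large-scale inference is developed for independent test statistics, although the statistics of genomics and imaging are strongly correlated. Often the correlations are known from the design of the study, and one would like to use this knowledge to return to the independent case. We consider the model
\begin{equation}\label{model}
X=\mu+Z,\qquad Z\sim N(0,\Sigma),
\end{equation}
where $\Sigma$ is a known $m\times m$ correlation matrix, possibly singular. The mean vector $\mu$ is a uniformly random permutation of a fixed unknown vector $\theta\in\mathbb R^m$ and is independent of $Z$. By conditioning, this covers independent and identically distributed (i.i.d.) effects. We write $G$ for the empirical distribution of $\theta$, and
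\[
\pi=\#\{i:\theta_i\ne0\}/m
\]
for the signal proportion.

Under independence, Meinshausen and Rice (2006) constructed lower confidence bounds for $\pi$. Cai, Jin and Low (2007) found the optimal rates for signals of equal strength, and showed that consistency is possible down to the detection boundary of Ingster (1997) and Donoho and Jin (2004). Under dependence, the available guarantees weaken as the correlations grow. Those of Jeng (2023) depend on the mean absolute correlation. Han and Zhang (2026) estimate the distribution of the effects with effective sample size $m/\lambda_1$, where $\lambda_1$ is the largest eigenvalue of $\Sigma$, and show that this is nearly minimax over matrices with a given $\lambda_1$. For structured matrices, correlation is known to help; see Hall and Jin (2010) for decaying correlations and Kotekal and Gao (2023) for equicorrelation.

The usual remedy for strong dependence is to estimate latent factors and subtract them (Leek and Storey, 2008; Fan, Han and Gu, 2012; Wang et al., 2017). Bai and Jeng (2025), whose work is our starting point, brought this remedy to proportion estimation and quantified how it amplifies the signals. Their analysis meets two obstacles. The residuals remain correlated, so a dependence parameter survives in the phase diagram. Also, the factors are estimated from statistics that contain the signals, so the distribution of the adjusted errors depends on the unknown effects.

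In this paper, we show that both obstacles can be removed for every $\Sigma$, provided that three quarters of the entries of $\theta$ lie in a known interval $[-M,M]$. All but a small fraction of the variables can be divided into polylogarithmically many folds. On each fold we construct statistics whose joint distribution with the means is close in total variation to that of
\begin{equation}\label{ideal}
Y_i=\mu_i+\tilde\sigma_i\xi_i+\tau W,
\end{equation}
where $W$ and the $\xi_i$ are independent standard normal variables, independent of the means. Here $\tilde\sigma_i^2$ is nearly the variance left after removing the true principal factors. The variance $\tau^2$ is at most a polylogarithmic factor divided by
\[
\meff=\one^T(I+\Sigma)^{-1}\one .
\]
No factor model, eigenvalue gap, condition on the loadings or moment condition on the effects is needed. A procedure designed for (\ref{ideal}) can be run on a fold, and the probability of any event involving its output and the true means changes by at most the total variation error. We use this to estimate the signal proportion and the marginal density.

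The construction manufactures negative controls. Variables known to be null allow factors to be estimated by least squares (Gagnon-Bartsch and Speed, 2012). We have no such variables, so we pass some of the statistics through a Markov kernel that replaces their effects by normal noise. Kernels that convert one known noise distribution into another appear in the literature on reductions between statistical problems (Brennan, Bresler and Huleihel, 2018; Lou, Bresler and Pananjady, 2024), and we borrow that idea. Here the distribution to be converted is the unknown $G$, and estimating it accurately already requires the adjustment. The main step of the proof shows that alternating between the two tasks is a contraction, once errors are measured modulo translation.

Section 2 reviews existing adjustments and defines our target. Section 3 gives the reduction, its limits and the algorithm. Section 4 treats estimation, and Section 5 concludes. All proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C,c$ are positive constants that may change between occurrences. They are absolute unless stated otherwise.

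\section{Some existing adjustments}

Principal factor approximation writes $X_i=\mu_i+\mathbf b_i^T\mathbf W+\text{error}$, where $\mathbf W$ contains the first $k$ standardized principal components of $Z$. An oracle that knows $\mathbf W$ can subtract it, which amplifies the $i$th signal by $a_i=(1-\|\mathbf b_i\|^2)^{-1/2}$. Consider the calibration
\begin{equation}\label{calib}
m\pi=\lceil m^{1-\gamma}\rceil,\qquad \theta_i\in\{0,\sqrt{2h\log m}\},\qquad 0<\gamma<1,\quad h>0.
\end{equation}
Bai and Jeng (2025) prove that their oracle estimator is consistent if
\begin{equation}\label{BJ}
a_{\min}^2h>[\gamma-(\tilde\eta-\gamma)_+]_+,
\end{equation}
where $m^{-\tilde\eta}$ is the mean absolute correlation of the residuals. For factors estimated by $L_1$-regression they impose further conditions. Their condition (C2) forces each removed eigenvalue to be of order $m$, and hence $k$ to be bounded.

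A second approach adds independent normal noise until the covariance is diagonal. This is exact, but Li and Fithian (2021) show that it erases the signals when $\Sigma$ has large eigenvalues with dense eigenvectors.

We seek the variance reduction of the first approach together with the distributional accuracy of the second. Let $T\subseteq\{1,\dots,m\}$. A randomized map $X\mapsto Y\in\mathbb R^T$, not depending on $\theta$, is an \emph{$\epsilon$-adjustment to the covariance matrix $\Gamma$ over $\Theta$} if
\begin{equation}\label{def}
\sup_{\theta\in\Theta}\mathrm{TV}\big\{\mathcal L(\mu_T,\,Y-\mu_T),\ \mathcal L(\mu_T)\otimes N(0,\Gamma)\big\}\le\epsilon .
\end{equation}
By dropping coordinates or adding independent noise, we can pass from $\Gamma$ to any principal submatrix or any larger matrix. We work with
\[
\Theta(M)=\big\{\theta\in\mathbb R^m:\ \#\{i:|\theta_i|>M\}\le m/4\big\}.
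\]
Every $\theta$ with $\pi\le1/4$ belongs to $\Theta(1)$, whatever the sizes and signs of its signals.

\section{Reducing dependence to a common shift}

\subsection{Adjustment under an arbitrary correlation matrix}

Let $m\ge3$, $M\ge1$ and $0<\epsilon\le1/4$. For a sufficiently large absolute constant $C_*$, put
\[
\Lambda=C_*M^2\epsilon^{-20}(\log m)^{10}.
\]
Let $\sigma_i^2\le1$ be the $i$th diagonal entry of the matrix obtained from $\Sigma$ by setting all eigenvalues above $\Lambda$ to zero. Thus $\sigma_i=1/a_i$ when $k$ is the number of these eigenvalues.

\begin{theorem}\label{main}
Consider model (\ref{model}) with any correlation matrix $\Sigma$. There are a set $T$, a covariance matrix $\Gamma$ on $T$ and a number $\tau\ge0$, depending only on $(\Sigma,M,\epsilon)$, such that
\[
|T|\ge(1-\epsilon)m,\qquad \Gamma_{ii}\le\sigma_i^2+\epsilon,\qquad \|\Gamma\|\le\Lambda,\qquad \tau^2\le\Lambda/\meff,
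\]
and there is an $\epsilon$-adjustment to $\Gamma+\tau^2\one\one^T$ over $\Theta(M)$.
\end{theorem}

The proof is in Section \ref{pf:main}. The number of removed factors may be of order $m/\Lambda$. Removing a larger number $k$ would lower the average residual variance by at most $k\Lambda/m$. Hence, when $\Lambda$ is polylogarithmic, no choice $k\le m^{1-c}$ improves that average by more than $o(1)$. In this sense one threshold settles the choice of $k$ for all $\Sigma$.

The bound on $\|\Gamma\|$ lets us split the variables into folds with independent errors.

\begin{theorem}\label{folds}
In the setting of Theorem \ref{main}, the following hold, with partitions that depend only on $(\Sigma,M,\epsilon)$.

(a) The set $T$ can be partitioned into at most $C(\Lambda/\epsilon)^4$ folds such that each fold $S$ has an $\epsilon$-adjustment over $\Theta(M)$ to
\[
\diag(\sigma_i^2+2\epsilon)_{i\in S}+\tau^2\one\one^T .
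\]

(b) If $m\ge C\Lambda\epsilon^{-4}$, then $T$ can be partitioned into at most $C(\Lambda/\epsilon)^4$ folds such that each fold $S$ has a $3\epsilon$-adjustment over $\{\theta:\pi\le m^{-1/2}\}$ to $\diag(\sigma_i^2+3\epsilon)_{i\in S}$.
\end{theorem}

Part (a) is the representation (\ref{ideal}). Part (b) says that for rare signals nothing of the dependence remains within a fold. For example, a procedure that controls the false discovery rate at level $q$ for independent normal statistics controls it at level $q+3\epsilon$ on such a fold. Both parts concern one fold at a time. Different folds need not be independent.

\subsection{Limits of adjustment}

The next result applies to every adjustment, linear or not.

\begin{proposition}\label{lower}
Let $m$ exceed an absolute constant.

(a) For every $\Sigma$, any $0.1$-adjustment to $\Gamma+\tau^2\one\one^T$ over $\Theta(1)$ satisfies
\[
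\tau^2+\frac{1+\|\Gamma\|}{|T|}\ge\frac1{64\,\meff}.
\]

(b) There is a $\Sigma$ for which any $0.1$-adjustment to $\Gamma+\tau^2\one\one^T$ over $\{\theta:\pi\le1/4\}$ with $|T|\ge m/2$ satisfies $\|\Gamma\|\ge c\log m$, however large $\tau$ is.
\end{proposition}

If $\meff\le m/(512\Lambda)$, part (a) shows that any such adjustment with $|T|\ge m/2$ and $\|\Gamma\|\le\Lambda$ has $\tau^2\ge1/(128\meff)$. If $\meff$ is larger, the shift in Theorem \ref{main} has operator norm at most $512\Lambda^2$ and can be absorbed into $\Gamma$. The size of the shift is thus determined, up to logarithms, for each individual $\Sigma$. Part (b) shows that $\Lambda$ cannot be bounded. We do not claim that the exponents in $\Lambda$ are sharp.

Random placement cannot simply be dropped. Suppose that $\Sigma$ consists of two all-ones blocks of equal size and that $\mu\in[-1,1]^m$ is constant on each block. The data are then two normal variables of unit variance. The conclusion of Theorem \ref{main} would estimate the difference of their means with error of order $\sqrt{\Lambda/m}$, which is impossible.

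\subsection{Algorithm}\label{alg}

If $m\le\Lambda$, no eigenvalue exceeds $\Lambda$, and Theorem \ref{main} holds with $Y=X$, $\Gamma=\Sigma$ and $\tau=0$. Assume that $m>\Lambda$. Put $\ell=\log m$ and $\delta=C_*^{-1/20}\epsilon$, and define
\begin{equation}\label{par}
p=\frac\delta\ell,\qquad \kappa=\delta^2p,\qquad \omega=\frac{\kappa}{M\ell},\qquad K=\frac1{\kappa^2\omega^2},\qquad L=\frac K{p^2\delta^2}.
\end{equation}
Then $\Lambda=L/(p^2\delta^2)$. Also put $J=\lceil\ell\rceil+1$, $R=10\sqrt\ell$ and $D=\lceil100\ell^2\rceil$.

\medskip\noindent\textbf{The regression.} Lemma \ref{linear} provides the set $T$, disjoint batches $A_1,\dots,A_J$ outside $T$, and least-squares matrices $B_j\in\mathbb R^{T\times A_j}$ with $B_j\one=0$. The matrix $B_j$ predicts $Z_T$ from a noisy copy of $Z_{A_j}$. The lemma also specifies residual variances $v_{ji}$, $i\in T$. Let $H$ be the projection of $\mathbb R^T$ that subtracts the average.

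\medskip\noindent\textbf{The kernel.} Put $w_l=e^{\sqrt{|l|}}$. Fix a real function $s$ on the circle, written as $s(x)=\sum_{l\in\mathbb Z}\hat s(l)e^{\ii lx}$, such that
\begin{equation}\label{s}
s(x)=x\quad(|x|\le1),\qquad \sum_l(1+|l|)w_l|\hat s(l)|<\infty .
\end{equation}
One is constructed in Section \ref{prelim}. Let $\phi$ be the standard normal density, and define
\[
f_y(x)=e^{\kappa ys(x)-\kappa^2s(x)^2/2}-1,\qquad
(\Pi u)(y)=u(y)\mathbb I\{|y|\le R\}-\int_{-R}^Ru\phi .
\]
Call $g=(g_l)_{|l|\le D}$ \emph{admissible} if $g_0=1$, $g_{-l}=\overline{g_l}$ and $1/4\le|g_l|\le2$. For such $g$, set
\begin{equation}\label{Q}
Q_g(y\mid x)=\phi(y)\{1+(\Pi u_x)(y)\},\qquad u_x(y)=\sum_{|l|\le D}\hat f_y(l)\frac{e^{\ii l\omega x}}{g_l}.
\end{equation}
This is a probability density between $\phi/2$ and $3\phi/2$, so it can be sampled by rejection.

\medskip\noindent\textbf{Algorithm 1.} Start with $g^{(1)}_l=1$ for all $l$. For $j=1,\dots,J$:
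\begin{enumerate}
\item Draw $y_i\sim Q_{g^{(j)}}(\cdot\mid X_i)$ independently for $i\in A_j$. Form the synthetic controls $\tilde X^{(j)}=\sqrt K\,(y_i)_{i\in A_j}$.
\item If $j<J$, compute $Y^{(j)}=X_T-HB_j\tilde X^{(j)}$ and
\[
\tilde g_l=\frac1{|T|}\sum_{i\in T}\exp\big(\ii l\omega Y_i^{(j)}+l^2\omega^2v_{ji}/2\big),\qquad |l|\le D .
\]
Set $g_l^{(j+1)}=\tilde g_l$ if $|\tilde g_l|\ge1/4$, and $g_l^{(j+1)}=1$ otherwise.
\end{enumerate}
\textbf{Output} $X_T-B_J\tilde X^{(J)}$, plus the independent normal noise specified at the end of Section \ref{pf:main}.

\medskip
If $g_l$ is the characteristic function of $G$ at $l\omega$, the division in (\ref{Q}) cancels the random effect, and each control is almost exactly $N(Z_i,K)$. An error in $g$ acts, to first order, as one translation of all the controls. The regression ignores such a translation because $B_j\one=0$. Only a second-order error reaches the next round, and this makes the iteration contract.

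\section{Estimation after adjustment}

Apply Theorem \ref{folds}(a) with $M=1$. Let $\sigma_{\rm med}$ be the $\lceil m/2\rceil$th smallest of the $\sigma_i$. At least $m/4$ indices in $T$ have $\sigma_i\le\sigma_{\rm med}$, so some fold contains a set $S$ of
\[
n\ge c\,m(\epsilon/\Lambda)^4
\]
such indices. After adding noise, we obtain statistics $(Y_i)_{i\in S}$ that approximate (\ref{ideal}) with the common error variance $\sigma^2=\sigma_{\rm med}^2+2\epsilon$.

\subsection{A lower confidence bound for the signal proportion}

Let $\hat P$ be the empirical distribution of $(Y_i)_{i\in S}$. Define
\[
d(P,P')=\sup_I\big|\sqrt{P(I)}-\sqrt{P'(I)}\big|,\qquad \varrho=3\sqrt{\log(n/\epsilon)/n},
\]
where $I$ ranges over intervals. With $G'$ ranging over all distributions on $\mathbb R$, set
\begin{equation}\label{pihat}
\hat\pi=\min\Big[\tfrac14,\ \inf\big\{1-G'(\{x\}):\ x\in\mathbb R,\ d\big(\hat P,G'*N(0,\sigma^2)\big)\le\varrho\big\}\Big].
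\end{equation}
The null atom may sit at any point $x$, so $\hat\pi$ is unaffected by the common shift. Define
\[
\rho^*(\gamma)=\begin{cases}(\gamma-1/2)_+,&\gamma\le3/4,\\(1-\sqrt{1-\gamma})^2,&\gamma>3/4,\end{cases}
\qquad
\beta(\gamma,r)=\begin{cases}1+2r-2\gamma,&r\le\gamma/3,\\1-(\gamma+r)^2/(4r),&\gamma/3<r<\gamma,\\1-\gamma,&r\ge\gamma.\end{cases}
\]
For $r>0$, we have $\beta(\gamma,r)>0$ exactly when $r>\rho^*(\gamma)$.

\begin{theorem}\label{prop}
Consider model (\ref{model}).

(a) For all $m\ge3$, $0<\epsilon\le1/4$, $\Sigma$ and $\theta\in\mathbb R^m$, we have $\mathrm P(\hat\pi\le\pi)\ge1-2\epsilon$.

Now let $m\to\infty$ with $\epsilon=1/\log m$, along any sequence of correlation matrices.

(b) If $\pi\le1/4$ and the entries of $\theta$ belong to a fixed, unknown finite set, then $0\le\pi-\hat\pi\le m^{-1/2}(\log m)^C$ with probability tending to one.

(c) Assume (\ref{calib}). Let $a\ge1$ be a constant with $\limsup\sigma_{\rm med}\le1/a$; the choice $a=1$ is always allowed. If $a^2h>\rho^*(\gamma)$, then $\hat\pi/\pi\to1$ in probability. If also $\gamma\ge1/2$, then with probability tending to one
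\[
0\le1-\hat\pi/\pi\le m^{-\beta(\gamma,a^2h)/2+o(1)} .
\]
\end{theorem}

The curve $\rho^*$ is the detection boundary under independence. The function $\beta$ is the exponent that Cai, Jin and Low (2007) proved to be minimax for independent two-point mixtures. In contrast to (\ref{BJ}), no measure of residual correlation appears, and the factors are not assumed known.

For any $k\le m^{1-c}$, Markov's inequality gives $\sigma^2_{\rm med}\le a_{\min}^{-2}+2k\Lambda/m$. Moreover, the right side of (\ref{BJ}) is at least $[2\gamma-1]_+\ge\rho^*(\gamma)$. So for such $k$ the region in (c) contains the oracle region (\ref{BJ}). This comparison is for randomly located signals; the oracle result of Bai and Jeng (2025) also covers fixed locations.

\medskip\noindent\textbf{An illustrative example.} Let $\Sigma$ have equicorrelated diagonal blocks of size $m^d$, where $0<d\le1$, with correlation $\rho\in(0,1)$. Bai and Jeng (2025) obtain the condition $h>(1-\rho)[2\gamma-1]_+$ with known factors. Here $\sigma_i^2\to1-\rho$, so $\hat\pi$ is consistent, with unknown factors, when
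\[
h>(1-\rho)\rho^*(\gamma).
\]
This boundary is exact. Indeed, $X$ can be generated by adding independent noise to independent $N(\mu_i,1-\rho)$ variables. Below the boundary those variables cannot be distinguished from pure noise (Hall and Jin, 2010, Theorem 3.1), so no valid lower bound is consistent.

\subsection{The effective sample size of a correlation matrix}

\begin{corollary}\label{dens}
Let the $\mu_i$ be i.i.d.\ from an unknown $G_0$ with $G_0([-1,1])\ge0.9$, independently of $Z$, and let $f=G_0*\phi$. There is an estimator $\hat f$ such that, with probability tending to one uniformly in $\Sigma$ and $G_0$,
\[
\inf_x\|\hat f-f(\cdot-x)\|_{L^2}\le\frac{(\log m)^C}{\sqrt m},\qquad \|\hat f-f\|_{L^2}\le\frac{(\log m)^C}{\sqrt{\meff}} .
\]
Conversely, for every $\Sigma$ and every estimator, there is such a $G_0$ under which $\|\hat f-f\|_{L^2}\ge c/\sqrt{\meff}$ with probability at least $0.4$.
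\end{corollary}

Up to logarithms, known dependence can therefore slow only the estimation of the location of $f$. We always have $\meff\ge m/(1+\lambda_1)$, and $\meff$ can be far larger than the quantity $m/\lambda_1$ of Han and Zhang (2026), whose estimator does not use the correlations. For instance, let $\Sigma=(I+vv^T)/2$, where $v$ is a vector of signs with zero sum. Then $m/\lambda_1<2$ and the mean absolute correlation exceeds $1/2$, while $\meff=2m/3$.

\section{Conclusion}

Suppose that the effects are randomly located and that three quarters of them are bounded. Then any known Gaussian dependence can be reduced, fold by fold, to independent errors and one common shift. The reduction keeps the individual effects and nearly all of the variance reduction of an oracle that knows the principal factors. Its main cost is a polylogarithmic factor in the sample size. This factor does not affect phase diagrams or polynomial rates, which is why the results for independent statistics reappear in Section 4.

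The results are theoretical. Our value of $\Lambda$ is too large to guide tuning at practical dimensions, and we report no simulations. The best order of $\Lambda$ lies between $\log m$ and $(\log m)^{10}$ and remains open, as does the case of an estimated $\Sigma$.

\section{Appendix: Proofs}

In Sections \ref{prelim} and \ref{pf:main} we assume $m>\Lambda$ and use the notation of Section \ref{alg}. The constants $C$ there do not depend on $C_*$. By taking $C_*$ large, we may therefore assume that $\delta$ is smaller than any given absolute constant. Note that
\begin{equation}\label{small}
D\omega M\le101\delta^3,\qquad \omega R\le10\kappa,\qquad \kappa R\le10\delta^3 .
\end{equation}

\subsection{Preliminary lemmas}\label{prelim}

We use four published results.
\begin{itemize}
\item[(F1)] (Tropp, 2012.) If independent positive semidefinite $k\times k$ matrices have norms at most $1/L$ and their sum has mean $pI$, then the sum dominates $pI/2$ with probability at least $1-ke^{-pL/8}$.
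\item[(F2)] (Talagrand, 1996.) A distribution $P$ on Euclidean space can be coupled with $N(x,KI)$ so that the mean squared distance is at most $2K\,\KL\{P\,\|\,N(x,KI)\}$.
\item[(F3)] (Marcus, Spielman and Srivastava, 2015.) For a symmetric matrix $F$ with zero diagonal and $0<t<1$, the indices can be partitioned into at most $Ct^{-4}$ sets $S$ with $\|F_{SS}\|\le t\|F\|$.
\item[(F4)] (Schur's inequality.) If $F\succeq0$ has diagonal entries at most $v$, then its $q$th entrywise power has norm at most $v^{q-1}\|F\|$.
\end{itemize}

The first lemma shows what could be done with true negative controls.

\begin{lemma}\label{linear}
There are disjoint sets $A_0,\dots,A_J,T$ with $pm/2\le|A_j|\le2pm$ and $|T|\ge(1-C\delta)m$, and matrices $B_j\in\mathbb R^{T\times A_j}$, such that for $1\le j\le J$:

(i) $B_j\one=0$ and $\|HB_j\|^2\le Cp^{-3}$.

(ii) If $\xi\sim N(0,I)$ is independent of $Z$, then
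\[
Z_T-B_j(Z_{A_j}+\sqrt K\xi)=V_0\one+V,
\]
where the scalar $V_0$ and the vector $V$ are linear functions of $(Z,\xi)$ with
\[
\Var(V_0)\le CL/\meff,\qquad \|\Cov(V)\|\le CL/p,\qquad v_{ji}:=\Var(V_i)\le(\sigma_i+\delta)^2 .
\]
\end{lemma}

\noindent\textbf{Proof:} Let the columns of $U$ be orthonormal eigenvectors for the $k'$ eigenvalues of $\Sigma$ above $L$. Since $LUU^T\preceq\Sigma$, the rows $u_i$ of $U$ satisfy $\|u_i\|^2\le1/L$, and $k'\le m/L$. Put $Z^\perp=(I-UU^T)Z$ and $\one^\perp=(I-UU^T)\one$. Then $\|\Cov(Z^\perp)\|\le L$. Also $\Var(Z_i^\perp)\le\sigma_i^2$, because $L\le\Lambda$.

Let $m_L=\one^T(\Sigma+LI)^{-1}\one$ and $\alpha=(\Sigma+LI)^{-1}\one/m_L$. Then
\begin{equation}\label{mL}
\alpha^T\one=1,\qquad \alpha^T\Sigma\alpha+L\|\alpha\|^2=\frac1{m_L},\qquad
m_L\ge\max\Big\{\frac{\meff}L,\ \frac{\|\one^\perp\|^2}{2L},\ \frac12\Big\}.
\end{equation}
The three lower bounds follow from $\Sigma+LI\preceq L(\Sigma+I)$, from the spectral decomposition, and from $m_L\ge m^2/\{\one^T(\Sigma+LI)\one\}$, respectively.

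Assign each index independently to one of $A_0,\dots,A_J$, each with probability $p$, or to none. This is possible because $(J+1)p\le4\delta$. For one batch $A$, let $P_A$ be the coordinate projection and put $\tilde\alpha=P_A\alpha/p$. We claim that each of the following five events fails with probability at most $p$:
\begin{gather*}
pm/2\le|A|\le2pm,\qquad U^TP_AU\succeq pI/2,\qquad \tilde\alpha^T\one\ge1/2,\\
(\tilde\alpha-\alpha)^T\Sigma(\tilde\alpha-\alpha)\le1/m_L,\qquad \E_Z\|U^TP_AZ^\perp\|^2\le k' .
\end{gather*}
For the first, use Chebyshev's inequality, and for the second, use (F1). The entries of $\tilde\alpha-\alpha$ are independent and centered. Hence both $\Var(\tilde\alpha^T\one)$ and the mean of the quadratic form are at most $\|\alpha\|^2/p\le1/(pLm_L)$. The third and fourth events thus fail with probability at most $8/(pL)\le p$. Finally, $U^TP_AZ^\perp=U^T(P_A-pI)Z^\perp$, so the last quantity has mean at most $p\sum_i\|u_i\|^2=pk'$, and Markov's inequality applies.

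Since $5p(J+1)<1$, we can fix an assignment for which all five events hold for all batches. For each batch, define
\[
F=U(U^TP_AU)^{-1}U^TP_A,\qquad \bar\alpha=\tilde\alpha/(\tilde\alpha^T\one),\qquad B=F(I-\one\bar\alpha^T),
\]
with $F=0$ if $k'=0$. The columns of $B$ outside $A$ vanish, and $B\one=0$. We have $FU=U$ and $FF^T=U(U^TP_AU)^{-1}U^T$. Hence $\|F\|^2\le2/p$ and $\mathrm{tr}(FF^T)\le2k'/p$.

Put $\mathbf r=(I-F)\one=(I-F)\one^\perp$. By (\ref{mL}),
\[
B=F+\mathbf r\bar\alpha^T-\one\bar\alpha^T,\qquad \|\mathbf r\|^2\le\frac{CLm_L}p,\qquad \|\bar\alpha\|^2\le\frac4{p^2Lm_L}.
\]
Let $B_j$ be the restriction of $B$ to rows $T$ and columns $A_j$. Since $H\one=0$, assertion (i) holds for any choice of $T$.

Extend $\xi$ by zeros. Then $Z-B(Z+\sqrt K\xi)=V_0\one+V$, where
\[
V_0=\bar\alpha^T(Z+\sqrt K\xi),\qquad V=Z^\perp-FZ^\perp-\sqrt KF\xi-V_0\mathbf r .
\]
We have $\Var(V_0)=\bar\alpha^T\Sigma\bar\alpha+K\|\bar\alpha\|^2\le C/m_L\le CL/\meff$. Each of the four terms of $V$ has covariance norm at most $CL/p$, so the same holds for $V$. By the fifth event, (\ref{par}) and $m>\Lambda$,
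\[
\E\|V-Z^\perp\|^2\le C\Big(\frac{k'}{p^2}+\frac{Kk'}p+\frac Lp\Big)\le Cmp\delta^2 .
\]
So at most $Cmp$ indices have $\Var(V_i-Z_i^\perp)>\delta^2$. Let $T$ be what remains after deleting these indices for every batch, together with the batches themselves. At most $C\delta m$ indices are deleted, and (ii) follows. \hfill$\square$

\medskip
We next construct $s$. Let $s_0$ be the sawtooth function on the circle that equals $x$ on the period centered at zero. Put $s(x)=\E s_0(x+\frac12\sum_{q\ge1}q^{-3/2}U_q)$, where the $U_q$ are independent and uniform on $[-1,1]$. The perturbation is symmetric and bounded by $1.4$, so $s(x)=x$ on $[-1,1]$. For $l\neq0$,
\[
|\hat s(l)|\le\prod_q\min(1,2q^{3/2}/|l|)\le2^{-\lfloor(|l|/4)^{2/3}\rfloor},
\]
which gives (\ref{s}).

For a distribution $G'$ with characteristic function $\varphi_{G'}$, write $g_l^{G',t}=e^{\ii l\omega t}\varphi_{G'}(l\omega)$. Define
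\[
\|g\|_*=\max_{1\le l\le D}\frac{|g_l|}{w_l},\qquad \Delta(g)=\min_{|t|\le R}\|g-g^{G,t}\|_* .
\]
Thus $\Delta(g)$ is the error of $g$ modulo translation. It is at most $3$ for admissible $g$.

\begin{lemma}\label{kernel}
Let $g$ be admissible. Then $Q_g(\cdot\mid x)$ is a probability density between $\phi/2$ and $3\phi/2$. There is a real number $t(g)$, depending on $g$ and $G$ but not on $z$ or $G'$ below, with the following property. If $|z|\le R$, $\mu'\sim G'$ and $y\sim Q_g(\cdot\mid\mu'+z)$, then
\[
\KL\big\{\mathcal L(\sqrt Ky)\,\|\,N(z+t(g),K)\big\}\le C\big\{\kappa^4\Delta(g)^2+\kappa^2\|g^{G',0}-g^{G,0}\|_*^2+m^{-20}\big\}.
\]
\end{lemma}

\noindent\textbf{Proof:} The norm $\|f\|_w=\sum_lw_l|\hat f(l)|$ is submultiplicative, since $w_{l+l'}\le w_lw_{l'}$. Expanding the exponential in this norm and using (\ref{small}), we get for $|y|\le R$
\begin{equation}\label{expand}
\|f_y\|_w\le C\kappa(1+|y|),\qquad \|f_y-\kappa ys\|_w\le C\kappa^2(1+y^2).
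\end{equation}
So $u_x$ is real and $|u_x(y)|\le4\|f_y\|_w\le1/4$ on $[-R,R]$. Since $\int(\Pi u_x)\phi=0$, the first assertion follows.

Write $\Delta=\Delta(g)$ and $\Delta'=\|g^{G',0}-g^{G,0}\|_*$. Let $t$ be the smallest minimizer in the definition of $\Delta$. Put $x=\omega(z-t)$, so that $|x|\le20\kappa\le1$. Averaging (\ref{Q}) over $\mu'$ shows that $y$ has density $\phi(1+\Pi u)$, where
\[
u(y)=\sum_{|l|\le D}\hat f_y(l)e^{\ii lx}(1+\nu_l+\nu_l'),\qquad
\nu_l=\frac{g_l^{G,t}}{g_l}-1,\qquad \nu'_l=\frac{g_l^{G',t}-g_l^{G,t}}{g_l}.
\]
Here $|\nu_l|\le4w_l\Delta$ and $|\nu_l'|\le4w_l\Delta'$. The number $\nu_*=\sum_{|l|\le D}\hat s(l)\nu_l$ is real, satisfies $|\nu_*|\le C\Delta$, and does not depend on $z$ or $G'$.

Put $\zeta=\kappa^2\Delta+\kappa\Delta'+m^{-10}$. For $|y|\le R$ we claim that
\begin{equation}\label{u}
u(y)=f_y(x)+\kappa\nu_*y+O\{(1+y^2)\zeta\}.
\end{equation}
By (\ref{s}) and (\ref{expand}), the four errors are bounded as follows.
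\begin{itemize}
\item The omitted frequencies of $f_y$ contribute at most $\|f_y\|_w/w_D\le m^{-10}$.
\item The terms with $\nu'_l$ contribute at most $4\Delta'\|f_y\|_w$.
\item In the terms with $\nu_l$, replacing $f_y$ by $\kappa ys$ costs at most $C\kappa^2(1+y^2)\Delta$.
\item In those terms, replacing $e^{\ii lx}$ by $1$ then costs at most $C\kappa|y||x|\Delta\le C\kappa^2|y|\Delta$.
\end{itemize}

Let $E_b(y)=e^{by-b^2/2}$, so that $\phi E_b$ is the $N(b,1)$ density. Since $s(x)=x$, we have $f_y(x)=E_{\kappa x}(y)-1$. For $|b|\le C\kappa$ and $|y|\le R$, we have $\partial_bE_b(y)=y+O\{\kappa(1+y^2)\}$. Take $b=\kappa(x+\nu_*)$. Then (\ref{u}) becomes
\[
u(y)=E_b(y)-1+O\{(1+y^2)\zeta\},\qquad |y|\le R .
\]
Normal tail bounds give $\int_{|y|>R}(E_b+E_b^{-1})\phi\le Cm^{-20}$. As $\int(E_b-1)\phi=0$, it follows that $\int_{-R}^Ru\phi=O(\zeta)$.

On $[-R,R]$ we now have $|1+\Pi u-E_b|\le C(1+y^2)\zeta$ and $E_b\ge1/2$. Outside this interval, $0\le1+\Pi u\le3/2$. Therefore
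\[
\KL\{\mathcal L(y)\,\|\,N(b,1)\}\le\int\frac{(1+\Pi u-E_b)^2}{E_b}\,\phi\le C\zeta^2 .
\]
Finally, $\sqrt Kb=z-t+\nu_*/\omega$, so we take $t(g)=\nu_*/\omega-t$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

Since $v_{ji}\le4$, (\ref{small}) gives $e^{l^2\omega^2v_{ji}/2}\le2$ for $|l|\le D$. So every $g^{(j)}$ is admissible.

Let $\mathcal F_j$ be generated by $Z$, $\mu_T$, and the pairs $(\mu_{A_{j'}},\tilde X^{(j')})$ for $1\le j'<j$. Then $g^{(j)}$ and $t_j=t(g^{(j)})$ are $\mathcal F_j$-measurable. The event $\mathcal E=\{\max_i|Z_i|\le R\}$ belongs to $\mathcal F_1$, and $\mathrm P(\mathcal E^c)\le2m^{-49}$. Define
\[
e_j=\E\,\Delta(g^{(j)})^2,\qquad
\KL_j=\KL\big\{\mathcal L(\tilde X^{(j)}\mid\mathcal F_j)\,\|\,N(Z_{A_j}+t_j\one,KI)\big\}.
\]

\noindent\textbf{Step 1: accuracy of the controls.} Reveal the pairs $(\mu_i,\tilde X_i^{(j)})$, $i\in A_j$, in increasing order of $i$. Everything revealed before $i$ depends only on $Z$, the revealed means and independent randomization. So the conditional distribution of $\mu_i$ is the empirical distribution $G'$ of the unrevealed means.

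These means occupy a deterministic set of indices containing $A_0$. They form a simple random sample of at least $pm/2$ entries of $\theta$. Hence $\E|\varphi_{G'}(t)-\varphi_G(t)|^2\le2/(pm)$ for all $t$. Since $\sum_lw_l^{-2}<\infty$, we get $\E\|g^{G',0}-g^{G,0}\|_*^2\le C/(pm)$.

Apply the chain rule for relative entropy to the coordinates of $\tilde X^{(j)}$. By convexity, conditioning also on the previously revealed means can only increase the expectation of each term. Lemma \ref{kernel} and $|A_j|\le2pm$ then give
\begin{equation}\label{KL}
\E(\KL_j\,\mathbb I_{\mathcal E})\le C(pm\kappa^4e_j+\kappa^2).
\end{equation}

\noindent\textbf{Step 2: contraction.} Let $j<J$. Apply (F2) conditionally on $\mathcal F_j$. On an enlarged probability space there is $\xi\sim N(0,I)$, independent of $\mathcal F_j$, such that
\[
\tilde X^{(j)}=Z_{A_j}+t_j\one+\sqrt K\xi+\mathbf d,\qquad \E(\|\mathbf d\|^2\mid\mathcal F_j)\le2K\,\KL_j .
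\]
By Lemma \ref{linear},
\[
Y^{(j)}=\mu_T+V+t^*\one-HB_j\mathbf d,\qquad t^*=|T|^{-1}\one^T(Z_T-V).
\]
The variable $t^*$ is centered normal with standard deviation at most $3$, so $\mathrm P(|t^*|>R)\le2m^{-5}$. For $t=l\omega$ with $1\le l\le D$, put
\[
\bar g_l=|T|^{-1}\sum_{i\in T}e^{\ii t\mu_i}\,e^{\ii tV_i+t^2v_{ji}/2}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{tri}
|\tilde g_l-g_l^{G,t^*}|\le2t|T|^{-1/2}\|HB_j\mathbf d\|+|\bar g_l-\varphi_G(t)| .
\end{equation}

The vector $V$ is independent of $\mu_T$. The variables $e^{\ii tV_i+t^2v_{ji}/2}$ have mean one and covariances $e^{t^2\Cov(V_i,V_{i'})}-1$. Also, $\mu_T$ is a simple random sample from $\theta$. Expanding the exponential and using (F4), we obtain
\begin{equation}\label{var}
\E|\bar g_l-\varphi_G(t)|^2\le\frac1{|T|}\Big\{1+\|\Cov(V)\|\sum_{q\ge1}\frac{t^{2q}4^{q-1}}{q!}\Big\}\le\frac Cm\Big(1+\frac{t^2L}p\Big).
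\end{equation}

Since $\theta\in\Theta(M)$, (\ref{small}) gives $|\varphi_G(t)|\ge\frac34\cos(D\omega M)-\frac14\ge0.45$. If $|\tilde g_l|<1/4$, its error in (\ref{tri}) is thus at least $0.2$, while that of its replacement is at most $2$. Passing from $\tilde g_l$ to $g_l^{(j+1)}$ therefore multiplies the error by at most $10$.

Square (\ref{tri}), divide by $w_l^2$ and sum over $l$, using $\sum_ll^2w_l^{-2}<\infty$. Outside $\mathcal E\cap\{|t^*|\le R\}$, use $\Delta\le3$. By Lemma \ref{linear}(i), (\ref{KL}) and (\ref{var}),
\[
e_{j+1}\le\frac{C\omega^2K}{mp^3}(pm\kappa^4e_j+\kappa^2)+\frac Cm\Big(1+\frac{\omega^2L}p\Big)
\le C\delta^4e_j+\frac C{m\kappa^2p^3\delta^2}.
\]
The last step uses $\omega^2K=\kappa^{-2}$ and $\kappa=\delta^2p$. We may assume $C\delta^4\le1/3$. As $e_1\le9$ and $J-1\ge\log m$, it follows that $e_J\le C/(m\kappa^2p^3\delta^2)$.

\medskip\noindent\textbf{Step 3: the last round.} Substituting in (\ref{KL}) gives
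\[
\E(\KL_J\,\mathbb I_{\mathcal E})\le C\kappa^2/(p^2\delta^2)=C\delta^2 .
\]
By Pinsker's and Jensen's inequalities, $(Z,\mu_T,\tilde X^{(J)})$ is within $C\delta$ in total variation of $(Z,\mu_T,Z_{A_J}+t_J\one+\sqrt K\xi)$, where $\xi$ is standard normal and independent of $\mathcal F_J$. The random number $t_J$ is eliminated by $B_J\one=0$. Hence $(\mu_T,\,X_T-B_J\tilde X^{(J)}-\mu_T)$ is within $C\delta$ of $(\mu_T,V_0\one+V)$, whose two components are independent.

Set $\Gamma=(1+\delta)\Cov(V)$ and $\tau^2=(1+1/\delta)\Var(V_0)$. By the Cauchy--Schwarz inequality,
\[
\Gamma+\tau^2\one\one^T-\Cov(V_0\one+V)\succeq0 .
\]
Algorithm 1 adds independent centered normal noise with this covariance. The result is a $C\delta$-adjustment to $\Gamma+\tau^2\one\one^T$. By Lemma \ref{linear},
\[
\Gamma_{ii}\le\sigma_i^2+C\delta,\qquad \|\Gamma\|\le CL/p\le\Lambda,\qquad \tau^2\le CL/(\delta\meff)\le\Lambda/\meff .
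\]
Choosing $C_*$ so that $C\delta\le\epsilon$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{folds}}

(a) The off-diagonal part of $\Gamma$ has norm at most $\Lambda$. By (F3), there are at most $C(\Lambda/\epsilon)^4$ folds $S$ with
\[
\Gamma_{SS}\preceq\diag(\Gamma_{ii}+\epsilon)_{i\in S}\preceq\diag(\sigma_i^2+2\epsilon)_{i\in S}.
\]
Restrict $Y$ to $S$ and add independent normal noise to make up the difference.

(b) At a cost of $\epsilon$ in total variation, suppose that $Y=\mu_T+V+\tau W\one$, where $\mu_T$, $V\sim N(0,\Gamma)$ and $W\sim N(0,1)$ are independent. In a separate copy of $Y$, add independent noise to raise the variance of each $V_i$ to $2$. Let $\hat t$ be the sample median of this copy.

Let $\hat F(x)$ be the fraction of the enlarged errors $V_i$ that are at most $x$. Expanding the indicator in Hermite polynomials and applying (F4) gives $\Var\{\hat F(x)\}\le C\Lambda/m$. For $0\le x\le1$, we have $\E\hat F(x)\ge1/2+x/5$ and $\E\hat F(-x)\le1/2-x/5$.

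Take $x=C_1\sqrt{\Lambda/(\epsilon m)}$ with $C_1$ a large constant; then $x\le1$ by the assumption on $m$. The nonzero means occupy a fraction at most $2m^{-1/2}\le x/10$ of $T$. Chebyshev's inequality therefore gives $\mathrm P(|\hat t-\tau W|>x)\le\epsilon$.

Put $\tau'=x/\epsilon$ and $Y'=Y+(\tau'W'-\hat t)\one$, with a new standard normal variable $W'$. Given all the other variables, the common shift in $Y'$ is $N(\tau W-\hat t,\tau'^2)$. When $|\hat t-\tau W|\le x$, this is within $\epsilon$ of $N(0,\tau'^2)$ in total variation. So $Y'$ is a $3\epsilon$-adjustment to $\Gamma+\tau'^2\one\one^T$.

The assumption on $m$ also gives $\epsilon/\tau'^2\ge1$. Cut the folds of (a) into pieces of size at most $\lfloor\epsilon/\tau'^2\rfloor$, which adds at most $C\Lambda\epsilon^{-4}$ folds. On each piece $\tau'^2\one\one^T\preceq\epsilon I$, and we add noise as before. \hfill$\square$

\subsection{Proof of Proposition \ref{lower}}

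An i.i.d.\ vector is a mixture of uniformly permuted vectors. So (\ref{def}) holds for i.i.d.\ means with $\epsilon+\mathrm P(\mu\notin\Theta)$ in place of $\epsilon$.

(a) Let the $\mu_i$ be i.i.d.\ $N(t,1/4)$, where $t=0$ or $t=t_1=1/(8\sqrt{\meff})$. Since $\meff\ge1/2$, we have $t_1\le0.18$ and $\mathrm P(|\mu_i|>1)\le0.08$. Hence $\mathrm P\{\mu\notin\Theta(1)\}\le0.01$ for large $m$.

The relative entropy between the two distributions of $X$ is $\frac12t_1^2\one^T(\Sigma+I/4)^{-1}\one\le1/32$, so their total variation distance is at most $1/8$. The average of $Y$ is within $0.11$ of $N(t,v)$, where $v\le\tau^2+(1+\|\Gamma\|)/|T|$. It follows that $N(0,v)$ and $N(t_1,v)$ are within $0.345$ of each other. This forces $v\ge t_1^2$.

(b) Let $\Sigma$ consist of all-ones blocks of size $b=\lfloor(\log m)/4\rfloor$, with at most one smaller block. Write $Z_q$ for the common error in block $q$. Let the $\mu_i$ be i.i.d., equal to zero with probability $4/5$ and $N(0,v)$ otherwise. Then $\pi\le1/4$ with probability tending to one.

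Call a block of size $b$ \emph{large} if at least $b/4$ of its indices are in $T$. There are at least $m/(4b)-1$ large blocks. For a large block $q$, let $\bar V_q$ be the average of $Y_i-\mu_i$ over these indices. Under the target distribution, each $\bar V_q-\bar V_{q'}$ is centered normal with variance at most $8\|\Gamma\|/b$. A union bound shows that, with probability at least $0.9-o(1)$ and uniformly in $v$,
\begin{equation}\label{range}
\max_{q,q'}|\bar V_q-\bar V_{q'}|\le C\|\Gamma\|^{1/2}.
\end{equation}

A block consists entirely of signals with probability $5^{-b}\ge m^{-0.41}$. With probability tending to one, we can therefore form $\lceil\sqrt m\rceil$ disjoint pairs of large blocks of this kind. Condition on the support of $\mu$, and let $v\to\infty$ with $m$ fixed. Up to a vanishing total variation error, the variables $Z_q$ of these blocks are independent of $X$, and hence of $(X,Y)$.

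Now $\bar V_q$ is $Z_q$ minus a function of $(X,Y)$. In the limit, given $(X,Y)$, the differences of the $\bar V_q$ within pairs are thus independent normal variables of variance $2$. Whatever its mean, each exceeds $\sqrt{\log m}$ in absolute value with probability at least $m^{-1/4-o(1)}$. At least one does so with probability tending to one. Comparison with (\ref{range}) gives $\|\Gamma\|\ge c\log m$. \hfill$\square$

\subsection{Proof of Theorem \ref{prop}}

If $\pi>1/4$, assertion (a) is immediate. Otherwise $\theta\in\Theta(1)$. At a cost of $\epsilon$ in probability, we may suppose that $Y_i=\mu_i+\sigma\xi_i+\tau W$. Since $\hat\pi$ is translation invariant, we may also set $W=0$. Put $P=G*N(0,\sigma^2)$.

(a) By Theorem 4 of Hoeffding (1963), the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. Apply this after integrating out the $\xi_i$. It shows that $n\hat P(I)$ obeys the binomial Chernoff bounds, and hence
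\[
\mathrm P\Big\{\big|\sqrt{\hat P(I)}-\sqrt{P(I)}\big|>x\Big\}\le2e^{-nx^2}
\]
for each interval $I$. Take a union bound over the at most $n^2$ intervals whose endpoints are $j/n$-quantiles of $P$. Any interval lies between two of these, allowing the empty set, whose $P$-masses differ by at most $2/n$. So with probability at least $1-\epsilon$,
\[
d(\hat P,P)\le\sqrt{\log(2n^2/\epsilon)/n}+\sqrt{2/n}\le\varrho .
\]
On this event $G$ is feasible in (\ref{pihat}), which proves (a).

For the rest of the proof, work on this event with $\epsilon=1/\log m$. Let $G'$ be any feasible distribution and put $P'=G'*N(0,\sigma^2)$, so that $d(P,P')\le2\varrho$. Multiplicative constants may now depend on the fixed parameters in (b) and (c), but not on $G'$.

For $\sigma^2+\epsilon\le v\le2$, put $\psi(x)=e^{-x^2/(2v)}$ and $F_{G'}(t)=\int\psi(x-t)\,dG'(x)$. The function $\exp[-(y-t)^2/\{2(v-\sigma^2)\}]$ takes values in $[0,1]$, and its upper level sets are intervals. Its $P'$-integral is $\sqrt{1-\sigma^2/v}\,F_{G'}(t)$. Integrating over levels and applying Minkowski's inequality gives, for all $t$,
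\begin{equation}\label{bump}
\big|\sqrt{F_{G'}(t)}-\sqrt{F_G(t)}\big|\le\varrho':=2\varrho(2/\epsilon)^{1/4}\le m^{-1/2}(\log m)^C .
\end{equation}

(b) Let the finite set be $\{x_0=0,x_1,\dots,x_q\}$ and take $v=2$. For each integer $j\ge0$, the function $\psi(x)e^{jx}$ is a constant multiple of $\psi(x-2j)$. So (\ref{bump}) gives $|\int\psi(x)p(e^x)\,d(G'-G)|\le C\varrho'$ for every fixed polynomial $p$.

Let $\chi$ be smooth and compactly supported. Put $p_0(y)=\prod_j(y-e^{x_j})^2$. Let $p_1$ be the polynomial of degree at most $2q+1$ that matches $(\chi/\psi)(\log y)$ and its derivative at every $e^{x_j}$. Then
\[
|\chi(x)-\psi(x)p_1(e^x)|\le C\psi(x)p_0(e^x)\qquad(x\in\mathbb R).
\]
The right side vanishes on the support of $G$. Therefore $|\int\chi\,d(G'-G)|\le C\varrho'$.

Choose two such functions $\chi_1,\chi_2$ with values in $[0,1]$, equal to one at $0$ and to zero at $x_1,\dots,x_q$, and with $\chi_2=1$ on the support of $\chi_1$. If $\chi_2(x)=1$, then $G'(\{x\})\le1-\pi+C\varrho'$. Otherwise $\chi_1(x)=0$, and $G'(\{x\})\le\pi+C\varrho'$. As $\pi\le1/4$, both cases give $1-G'(\{x\})\ge\pi-C\varrho'$.

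(c) Put $r=a^2h$, $u=\sqrt{2h\log m}$ and $v=\max(\sigma_{\rm med}^2,a^{-2})+3\epsilon$, so that $v\to a^{-2}$. It suffices to bound $\pi'$ from below when
\[
G'=(1-\pi')\delta_{x_0}+\pi'G'',\qquad \pi'\le\pi .
\]
Comparing $P$ and $P'$ on $(-\infty,0]$ gives $|x_0|\le C(\pi+\varrho)$. For $0\le t\le C\sqrt{\log m}$, the null terms $(1-\pi')\psi(t-x_0)$ and $(1-\pi)\psi(t)$ therefore differ by at most $m^{o(1)}(\pi+\varrho)\psi(t)$. Define
\[
q(t)=\frac{\pi'\int\psi(x-t)\,dG''(x)}{\pi\psi(u-t)},\qquad n_t=m\pi\psi(u-t).
\]
By (\ref{bump}),
\begin{equation}\label{q}
|q(t)-1|\le m^{o(1)}\Big\{\frac{\sqrt{m\psi(t)}}{n_t}+\frac1{\sqrt{n_t}}+\frac1{n_t}+\frac{m\pi\psi(t)}{n_t}\Big\}.
\end{equation}

As in Cai, Jin and Low (2007), we use two neighboring thresholds. Let $t_0=\vartheta u$ with $\vartheta\ge1$. For $t\in\{t_0,t_0+1\}$,
\[
\psi(t)=m^{-\vartheta^2r+o(1)},\qquad n_t=m^{1-\gamma-(\vartheta-1)^2r+o(1)} .
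\]
If $\gamma<1/2$, take $\vartheta=1$. Then every term in (\ref{q}) is polynomially small. If $\gamma\ge1/2$, the last term is at most a constant times the first. Write $\beta=\beta(\gamma,r)>0$ and choose $\vartheta$ as follows.
\begin{itemize}
\item If $r\le\gamma/3$, take $\vartheta=2$. Then $m\psi(t)/n_t^2=m^{-\beta+o(1)}$ and $n_t\ge m^{\beta+o(1)}$.
\item If $\gamma/3<r<\gamma$, take $\vartheta=(\gamma+r)/(2r)$. Then $m\psi(t)$ and $n_t$ are both $m^{\beta+o(1)}$.
\item If $r\ge\gamma$, take $\vartheta=1$. Then $n_t=m^{\beta+o(1)}$ and $m\psi(t)\le m^{\beta+o(1)}$.
\end{itemize}
In all three cases, $\zeta:=\max\{|q(t_0)-1|,|q(t_0+1)-1|\}\le m^{-\beta/2+o(1)}$.

The function $q$ is a mixture of exponentials in $t$, so $\log q$ is convex. Also $q(u)\le\pi'/\pi$, because $\psi\le1$. Since $u\le t_0$,
\[
\log\frac{\pi'}\pi\ge\log q(t_0)-(t_0-u)\{\log q(t_0+1)-\log q(t_0)\}\ge-C\zeta\sqrt{\log m}.
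\]
The bounds on $\zeta$ are uniform in $G'$. Together with (a), this proves (c). \hfill$\square$

\subsection{Proof of Corollary \ref{dens}}

Take $\epsilon=1/\log m$. Since $\mathrm P\{\mu\notin\Theta(1)\}\to0$ uniformly, we may suppose that, given $W$, the $(Y_i)_{i\in S}$ are i.i.d.\ from $G_0*N(\tau W,\sigma^2)$. Let $\hat f$ have Fourier transform
\[
\mathbb I\{t^2\le\log m\}\,e^{(\sigma^2-1)t^2/2}\,n^{-1}\sum_{i\in S}e^{\ii tY_i}.
\]
For $t^2\le\log m$, this is conditionally unbiased for the transform of $f(\cdot-\tau W)$. Its variance is at most $e^2/n$, because $\sigma^2\le1+2\epsilon$. The omitted frequencies contribute at most $C/m$ to the squared error. By Plancherel's identity,
\[
\E\|\hat f-f(\cdot-\tau W)\|_{L^2}^2\le C\sqrt{\log m}/n .
\]
Also $\|f(\cdot-\tau W)-f\|_{L^2}\le C|\tau W|$. Both upper bounds follow from Markov's inequality, $\tau^2\le\Lambda/\meff$ and $\meff\le m$.

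For the lower bound, use the two priors in the proof of Proposition \ref{lower}(a). Both give mass at least $0.9$ to $[-1,1]$. Their densities $f$ are at $L^2$-distance at least $ct_1$, while the distributions of $X$ are within $1/8$ in total variation. Any estimator thus errs by at least $ct_1/2$ with probability at least $7/16$ under one of them. \hfill$\square$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, J. and Jeng, X. J. (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.
\item Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{Conference on Learning Theory}.
\item Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. \emph{Ann. Statist.} 35, 2421--2449.
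\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\item Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.
\item Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. \emph{Biostatistics} 13, 539--552.
\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.
\item Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
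\item Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. \emph{Electron. J. Stat.} 17, 950--979.
\item Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.
\item Leek, J. T. and Storey, J. D. (2008). A general framework for multiple testing dependence. \emph{Proc. Natl. Acad. Sci.} 105, 18718--18723.
\item Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\item Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 327--350.
\item Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.
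\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45, 1863--1894.
\end{list}

\end{document}
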